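# SHARP PARALLEL REFINEMENT: OPTIMAL CONSTANTS AND THRESHOLDS FOR SUBDIVISION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A subdivision model can refine all coordinates in one evaluation by drawing their next digits independently. The main factorization theorem for Subdivision Measure Matching bounds the resulting KL error by mixed derivatives of the log-density. Its constant and its smallness condition both deteriorate exponentially with the gradient of the log-density. We determine the optimal constant that is uniform in dimension and branching factor, and the exact interaction strength at which such a bound fails. Our theorem needs only an upper bound on the eigenvalues of the off-diagonal Hessian, and it controls all remaining levels together. We also prove a Gaussian comparison inequality that needs no gradient bound. Its constant is optimal for every branching factor, and it covers smooth tilts of atomic and fractal product measures. Beyond the thresholds, the error can grow linearly with dimension while the off-diagonal Hessian stays bounded in Frobenius norm.

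## 1 INTRODUCTION

Subdivision Measure Matching (SMM; Anonymous, 2026) generates a point of $[0,1]^D$ by choosing nested cells. Drawing the $D$ digits of a level independently saves sequential evaluations but discards their dependence within the current cell. The size of this loss determines how early parallel sampling can begin.

For cells of side $h$, Theorem 3 of the SMM paper bounds the loss at one level by

$$\Delta\le\frac{e^{4Gh}h^4}{2\pi^4(1-\theta_h)}\,\Omega_{\rm off},\qquad\text{provided}\quad\theta_h=\frac{h^2e^{2Gh}}{\pi^2}\kappa<1.\tag{1}$$

Here $G$ bounds the first derivatives of the log-density. The quantity $\Omega_{\rm off}$ is the expected sum of its squared mixed derivatives, and $\kappa$ is the operator norm of the matrix of their absolute suprema. This estimate leaves open the true constant, the true threshold, and whether $G$ is needed. It also ignores cancellation between interactions and excludes singular targets.

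This paper makes four contributions.

1. We prove a **sharp form of (1)** under a weaker, one-sided hypothesis. It bounds the summed error of all remaining levels.
2. We prove a **Gaussian comparison inequality**. It removes $G$, holds whenever $h^2\kappa<4$, and allows targets without a density.
3. We give a **gradient-free bound for signed interactions**. On dense examples it applies from a depth independent of $D$, whereas (1) requires depth of order $\log D$.
4. We construct **matching examples** for the constants in the first two results, throughout their subcritical ranges, and for all the thresholds.

## 2 RELATED WORK

### 2.1 Factorization Error in Parallel Generation

The closest result is (1). Its proof builds on Baptista et al. (2024), who use a logarithmic Sobolev inequality (LSI) to bound conditional mutual information by mixed derivatives. Our proof of Theorem 1(a) keeps that step. Lavenant & Zanella (2025) separate learning error from factorization error and optimize schedules for masked diffusions.

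### 2.2 Approximation by Product Measures

For strongly log-concave targets, Lacker et al. (2022) bound the mean-field error by squared mixed derivatives. That error is a KL divergence in the opposite direction from ours. Arnese & Lacker (2026) bound the total correlation of typical marginals under strong log-concavity and smoothness. We make no concavity assumption.

Jain et al. (2019) and Eldan (2020) bound the mean-field error of spin systems at all temperatures, with explicit dependence on dimension. The pairwise chain rule in Appendix C is familiar from the correlation-rounding arguments in this literature.

### 2.3 Functional Inequalities for Spin Systems

We use the spectral gap theorem of Wu (2006) and the integration-by-parts argument of Helffer and Ledoux (Ledoux, 2001), which the SMM paper adapts to rectangles. Our interval estimate combines the variational method of Rothaus (1980) with the two-point maximum principle of Andrews & Clutterbuck (2011). These auxiliary results are collected in Appendix A, and we claim no novelty for them. Our walk expansion parallels Gaussian walk-sums (Malioutov et al., 2006). Our examples are truncated Curie–Weiss models (Ellis & Newman, 1978).

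## 3 SETTING

### 3.1 Subdivision and Factorization Error

Let $Z\sim P$ on $[0,1]^D$, with $D\ge2$, and fix a branching factor $K\ge2$. Write $A_t$ for the vector of $t$-th base-$K$ digits of $Z$. The earlier digits determine a cell $B_t$ of side $h_t=K^{-(t-1)}$. The total correlation of a law $\mu$ with marginals $\mu_j$ is $\mathrm{TC}(\mu)=\mathrm{KL}(\mu\|\bigotimes_j\mu_j)$. Define

$$\Delta_t=\mathbb E\,\mathrm{TC}\big(\mathrm{Law}(A_t\mid B_t)\big),\qquad\mathcal T_r=\mathbb E\,\mathrm{TC}\big(\mathrm{Law}(Z\mid B_r)\big).$$

The quantity bounded in (1) is $\Delta_t$. The quantity $\mathcal T_r$ is the cost of completing every coordinate independently once $B_r$ is known. Appendix B.3 shows that

$$\sum_{t\ge r}\Delta_t\le\mathcal T_r.\tag{2}$$

We fix $r$ and write $h=h_r$.

### 3.2 Interaction Parameters

For $\varphi\in C^2([0,1]^D)$, let $H(z)$ be its Hessian with the diagonal set to zero. Put

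$$\mathsf M_{jk}=\sup_z|H_{jk}(z)|,\quad\kappa=\|\mathsf M\|_{\rm op},\quad\lambda=\sup_z\lambda_{\max}(H(z)),\quad\Omega_{\rm off}=\mathbb E\|H(Z)\|_F^2.$$

Then $0\le\lambda\le\kappa$ and $\Omega_{\rm off}\le\|\mathsf M\|_F^2$. For $G>0$, define $c=c(G,h)$ and $v=v(G,h)$ by

$$\int_0^\infty\frac{dy}{1+Gy+y^2/c}=\frac h2,\qquad v=\frac{\int_0^{h/2}x^2e^{Gx}\,dx}{\int_0^{h/2}e^{Gx}\,dx}.\tag{3}$$

They are the Poincaré constant and the variance of the density proportional to $e^{G|x|}$ on $[-h/2,h/2]$. Appendix A.1 gives

$$c\le\frac{h^2e^{Gh/2}}{\pi^2},\qquad v\le\min\{c,h^2/4\}.\tag{4}$$

Finally, define the increasing function

$$\Psi(\theta)=\frac1{2\theta^2}\Big(\frac\theta{1-\theta}+\log(1-\theta)\Big)=\frac12\sum_{\ell\ge2}\frac{\ell-1}\ell\,\theta^{\ell-2},\qquad0\le\theta<1,$$

and set $\Psi=\infty$ on $[1,\infty)$. Thus $\Psi(0)=1/4$, and $\Psi(\theta)<1/(2(1-\theta))$ for $\theta<1$.

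## 4 PARALLEL COORDINATE REFINEMENT

### 4.1 Smooth Densities

For a symmetric matrix $R$ with $\|R\|_{\rm op}<1$, let

$$\Gamma(R)=\mathrm{KL}\big(\mathcal N(0,(\mathrm{Id}-R)^{-1})\,\big\|\,\mathcal N(0,\mathrm{Id})\big)=\frac12\sum_{\ell\ge2}\frac{\ell-1}\ell\operatorname{tr}R^\ell.$$

**Theorem 1 (sharp cost of parallel refinement).** Let $P$ have density $e^\varphi$, with $\varphi\in C^2([0,1]^D)$ and $|\partial_j\varphi|\le G$ for all $j$.

(a) If $\theta=\min\{c\lambda,v\kappa\}<1$, then

$$\sum_{t\ge r}\Delta_t\le\mathcal T_r\le c^2\,\Psi(\theta)\,\Omega_{\rm off}.\tag{5}$$

(b) If $v\kappa<1$, then

$$\mathcal T_r\le\Gamma(v\mathsf M)\le v^2\,\Psi(v\kappa)\,\|\mathsf M\|_F^2.\tag{6}$$

By (4), $\theta\le\theta_h$, so part (a) applies whenever (1) does. The right side of (5) is then at most $e^{-3Gh}$ times that of (1), with a further factor tending to $1/2$ as $\theta\to0$. Part (a) also applies whenever $h^2\kappa<4$, however large $G$ is. The proofs are in Appendices B and C.1.

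**Prediction error.** Consider a sampler that is exact before level $r$ and uses the true digit marginals on levels $r,\dots,T$. Its KL error is $\sum_{t=r}^T\Delta_t$. Learned marginals add exactly their expected marginal KL errors (Anonymous, 2026, Eqs. (12)–(13)). Each bound on $\mathcal T_r$ therefore transfers to the learned sampler.

### 4.2 Singular Targets and Signed Interactions

For $j\ne k$, let $H^*_{jk}(x,y)$ be $\partial_j\partial_k\varphi$ evaluated at $x$ with $x_j,x_k$ replaced by $y_j,y_k$. Set $H^*_{jj}=0$ and

$$\lambda_*=\sup_{x,y}\lambda_{\max}(H^*(x,y)).$$

We have $\lambda\le\lambda_*\le\kappa$. If $\varphi$ is a sum of functions of at most two coordinates, then $H^*(x,y)=H(y)$. If $\varphi$ is affine in each coordinate, then $H^*(x,y)=H(x)$. In both cases $\lambda_*=\lambda$.

**Theorem 2 (gradient-free refinement).** Let $P(dz)\propto e^{\varphi(z)}\prod_j\sigma_j(dz_j)$, where $\varphi\in C^2([0,1]^D)$ and the $\sigma_j$ are arbitrary Borel probability measures on $[0,1]$.

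(a) If $h^2\kappa<4$, then

$$\mathcal T_r\le\Gamma\Big(\frac{h^2}4\mathsf M\Big)\le\frac{h^4}{16}\,\Psi\Big(\frac{h^2\kappa}4\Big)\|\mathsf M\|_F^2.\tag{7}$$

(b) If $h^2\lambda_*<4$, then

$$\mathcal T_r\le\frac{h^4\|\mathsf M\|_F^2}{(4-h^2\lambda_*)^2}.\tag{8}$$

The measures $\sigma_j$ may be atomic or supported on Cantor sets. Part (b) places no restriction on negative eigenvalues. The proof is in Appendix C.

**Dense interactions.** Let $C$ be a symmetric conference matrix: its diagonal is zero, its other entries are $\pm1$, and $C^2=(D-1)\mathrm{Id}$. Such matrices exist for infinitely many $D$. Fix $\beta>0$ and take, up to a constant,

$$\varphi(z)=\frac\beta{2\sqrt{D-1}}\,(z-\tfrac12\mathbf 1)^\top C\,(z-\tfrac12\mathbf 1).$$

Then $\kappa=2G=\beta\sqrt{D-1}$, so (1) requires $r\ge(\frac12-o(1))\log_KD$. However, $\lambda_*=\beta$ and $\|\mathsf M\|_F^2=\beta^2D$. As soon as $\beta h^2<4$, (8) bounds the error per coordinate by $\beta^2h^4/(4-\beta h^2)^2$.

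### 4.3 Optimality

We state optimality at $r=1$, where $h=1$. Appendix D.4 transfers the examples to every level.

**Theorem 3 (optimal constants and thresholds).** Fix $G,\beta>0$. Let $P$ range over the densities of Theorem 1 with $\mathsf M\ne0$, in all dimensions.

(a) The best constants that are uniform in $K$ are

$$\sup_K\,\sup_{P:\,\lambda\le\beta}\frac{\Delta_1}{\Omega_{\rm off}}=c^2\Psi(c\beta),\qquad\sup_K\,\sup_{P:\,\kappa\le\beta}\frac{\Delta_1}{\|\mathsf M\|_F^2}=v^2\Psi(v\beta).$$

(b) If the gradient constraint is dropped, then for every fixed $K\ge2$,

$$\sup_{P:\,\kappa\le\beta}\frac{\Delta_1}{\|\mathsf M\|_F^2}=\frac{\Psi(\beta/4)}{16}.$$

(c) Fix $K\ge2$ and keep the gradient constraint. If $c\beta>1$, there is $\varepsilon>0$ such that, for every large $D$, some $P$ has $\sup_z\|H(z)\|_F\le\beta$ and $\Delta_1\ge\varepsilon D$. If $v\beta>1$, the same holds with $\|\mathsf M\|_F\le\beta$.

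As $G\to\infty$, we have $v\to h^2/4$ and $c\to\infty$. Part (c) therefore shows that the number $4$ cannot be increased in either hypothesis of Theorem 2. It also shows that $\lambda_*$ cannot be replaced by $\lambda$ for general $\varphi$.

## 5 CONCLUSION

Parallel refinement has exact worst-case thresholds. They are $c\lambda=1$ under a pointwise spectral bound and $v\kappa=1$ under an entrywise bound. Below each threshold, the function $\Psi$ gives the optimal constant that is uniform in dimension and branching factor. With no gradient bound, the entrywise threshold is $h^2\kappa=4$, and the guarantee extends to singular product reference measures.

## A FUNCTIONAL INEQUALITIES ON A CELL

### A.1 One Coordinate

**Lemma A.1 (interval constants).** Let $\rho$ be a positive $C^1$ probability density on a closed interval of length $h$, with $|(\log\rho)'|\le G$. Then

$$\operatorname{Var}_\rho g\le v\operatorname{Lip}(g)^2,\qquad\operatorname{Ent}_\rho(g^2)\le2c\,\mathbb E_\rho g'^2,\qquad\operatorname{Var}_\rho g\le c\,\mathbb E_\rho g'^2.\tag{A1}$$

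*Proof.* Center the interval at zero and let $X\sim\rho$. The density of $|X|$ is a nonincreasing function times $e^{Gx}$. Chebyshev's association inequality gives $\mathbb EX^2\le v$. Comparison with an independent copy of $X$ gives $\operatorname{Var}g\le\operatorname{Lip}(g)^2\operatorname{Var}X$. This proves the first inequality. The third follows from the second by linearization.

For the second, let $w_\alpha$ solve

$$w''+Gw'+\alpha w=0,\qquad w(0)=0,\quad w'(0)=1.$$

The ratio $y=w/w'$ satisfies $y'=1+Gy+\alpha y^2$. By (3), the first positive zero of $w_\alpha'$ is $h/2$ when $\alpha=1/c$, and is larger when $\alpha<1/c$.

Fix $0<\alpha<\alpha'<1/c$. Over $g\in H^1$ with $\mathbb E_\rho g^2=1$, minimize

$$\mathbb E_\rho g'^2-\alpha\,\mathbb E_\rho[g^2\log|g|].$$

The last expectation is at most $\log\|g\|_\infty\le\log(1+C_\rho\|g'\|_2)$. Since $H^1$ embeds compactly in the continuous functions, a minimizer $g\ge0$ exists. It is $C^2$, has zero derivative at the endpoints, and satisfies

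$$g''+bg'=-\alpha g\log g-\eta g,\qquad b=(\log\rho)',$$

for some constant $\eta$. At a zero of $g$ we would also have $g'=0$, and Osgood's uniqueness criterion would force $g\equiv0$. Hence $u=\log g$ is well defined, and

$$u''+u'^2+bu'=-\alpha u-\eta.\tag{A2}$$

Suppose that $u$ is not constant. With $w=w_{\alpha'}$, put

$$m=\sup_{x<y}\frac{|u(y)-u(x)|}{2w((y-x)/2)}.$$

The maximum of $|u'|$ is attained at an interior point $x_0$. There $|u(x_0+s)-u(x_0-s)|=2s\|u'\|_\infty+o(s^2)$, while $w(s)=s-Gs^2/2+O(s^3)$. Thus $m>\|u'\|_\infty$, so the supremum is attained at a pair $x<y$.

Let $\epsilon$ be the sign of $u(y)-u(x)$. This pair maximizes $\epsilon(u(y)-u(x))-2mw((y-x)/2)$. Neither point is an endpoint, because $u'$ vanishes there and $w'>0$. With $s=(y-x)/2$, the first- and second-order conditions give

$$\epsilon u'(x)=\epsilon u'(y)=mw'(s),\qquad\epsilon(u''(y)-u''(x))\le2mw''(s).$$

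Subtract (A2) at the two points. The terms $u'^2$ cancel, leaving

$$2m\alpha w(s)\ge-2m\big(w''(s)+Gw'(s)\big)=2m\alpha'w(s).$$

This is a contradiction. So $g\equiv1$ and the minimum is zero. Letting $\alpha\uparrow1/c$ proves the LSI. □

For $w=w_{1/c}$, integration by parts gives

$$\int_0^{h/2}w^2e^{Gx}\,dx=c\int_0^{h/2}w'^2e^{Gx}\,dx.\tag{A3}$$

Since $w(0)=0$, Wirtinger's inequality gives $\int_0^{h/2}w^2\le(h/\pi)^2\int_0^{h/2}w'^2$. Together these prove the bound on $c$ in (4). The bound $v\le h^2/4$ is immediate. For $v\le c$, apply the last inequality of (A1) to $g(x)=x$ and smooth approximations of the density proportional to $e^{G|x|}$.

### A.2 Several Coordinates

Write $\mathbb E_a$ for conditional expectation given all coordinates except $a$, and let $Q_a=\mathrm{Id}-\mathbb E_a$. Norms and inner products below are those of $L^2(\mu)$.

**Lemma A.2 (tensorization of variance).** Assume the hypotheses of Theorem 1(a). Let $\mu\propto e^\psi$ be obtained by restricting $P$ to a cell of side $h$ and fixing one coordinate. Then

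$$(1-\theta)\operatorname{Var}_\mu f\le\sum_a\|Q_af\|^2,\qquad f\in L^2(\mu).\tag{A4}$$

*Proof.* The bounds $\lambda$ and $\kappa$ pass to principal submatrices, so they hold for $\psi$.

*Case $\theta=v\kappa$.* Let $C_{ab}$ be the Lipschitz constant, in $z_b$ and for the distance $W_1$, of the conditional law of coordinate $a$ given the others. Wu (2006, Theorem 2.1) proves (A4) with $\theta$ replaced by the spectral radius of $C$, provided this radius is below one and $\mu$ has finite second moments. For 1-Lipschitz $g$ and $b\ne a$, Lemma A.1 gives

$$|\partial_b\mathbb E_ag(Z_a)|=|\operatorname{Cov}_a(g,\partial_b\psi)|\le v\mathsf M_{ab}.$$

Hence $C_{ab}\le v\mathsf M_{ab}$, and the radius is at most $v\kappa$.

*Case $\theta=c\lambda$.* Subscripts on $u$ and $\psi$ denote derivatives. Set $L_au=-u_{aa}-\psi_au_a$ and $L=\sum_aL_a$. Let $u$ be a finite combination of the Neumann product-cosine functions of the cell. Integrating by parts in $a$ and then in $b\ne a$ gives

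$$\langle L_au,L_bu\rangle=\|u_{ab}\|^2-\mathbb E[\psi_{ab}u_au_b].$$

The boundary terms vanish because $u_a=0$ on the $a$-faces and $u_{ab}=0$ on the $b$-faces. By Lemma A.1,

$$\|u_a\|^2=\langle L_au,Q_au\rangle\le\sqrt c\,\|L_au\|\,\|u_a\|.$$

Consequently

$$\|Lu\|^2\ge\sum_a\|L_au\|^2-\lambda\sum_a\|u_a\|^2\ge(1-\theta)\sum_a\|L_au\|^2.$$

For $f=Lu$, the identity $\mathbb E_aL_au=0$ gives $\|f\|^2=\sum_a\langle Q_af,L_au\rangle$. Cauchy–Schwarz now proves (A4) for these $f$.

It remains to show that they are dense among centered functions. Given a centered $f$, Lax–Milgram provides $u\in H^1$ with $\mathbb E[\nabla u\cdot\nabla g]=\mathbb E[fg]$ for all $g\in H^1$. Let $e_n$ be the cosine basis, with Laplace eigenvalues $\omega_n\ge0$. Testing with $g=e^{-\psi}e_n$ gives

$$\omega_n\int ue_n=\int Fe_n,\qquad F=f+\nabla\psi\cdot\nabla u\in L^2.$$

The cosine partial sums $u^{(N)}$ therefore converge to $u$ in $H^1$, and $-\sum_au^{(N)}_{aa}\to F$ in $L^2$. Thus $Lu^{(N)}\to f$. □

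## B PARALLEL-REFINEMENT BOUND

### B.1 Conditioning on a Random Set

**Lemma B.1 (variance explained by a random set).** Suppose that $\mu$ satisfies (A4) with $0\le\theta<1$. Form a set $S$ by omitting each coordinate independently with probability $\tau$. Then

$$\mathbb E_S\operatorname{Var}_\mu\big(\mathbb E_\mu[f\mid Z_S]\big)\le\frac{1-\tau}{1-\theta\tau}\operatorname{Var}_\mu f.$$

*Proof.* Assume that $f$ is centered. By (A4), the bounded self-adjoint operator $\mathcal L=\sum_aQ_a$ is at least $1-\theta$ on centered functions. Put $f^a=Q_a\mathcal L^{-1}f$. Then

$$\sum_af^a=f,\qquad\sum_a\|f^a\|^2=\langle f,\mathcal L^{-1}f\rangle\le\frac{\|f\|^2}{1-\theta}.$$

If $a\notin S$, then $\mathbb E[f^a\mid Z_S]=0$. For any real $s$, it follows that

$$\mathbb E_S\big\|\mathbb E[f\mid Z_S]\big\|^2\le\mathbb E_S\Big\|f-s\sum_{a\notin S}f^a\Big\|^2\le\Big((1-s\tau)^2+\frac{s^2\tau(1-\tau)}{1-\theta}\Big)\|f\|^2.$$

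Take $s=(1-\theta)/(1-\theta\tau)$. □

### B.2 Conditional Dependence

*Proof of Theorem 1(a).* Let $\mu$ be $P$ conditioned on a cell of side $h$. For $j\notin S$, differentiation under the integral gives

$$\partial_j\log\mu(z_j\mid z_S)=\mathbb E_\mu[\partial_j\varphi\mid z_j,z_S].$$

Taking $S=\varnothing$ shows that Lemma A.1 applies to the marginal $\mu_j$. Its LSI yields

$$I(Z_j;Z_S)\le\frac c2\,\mathbb E_\mu\operatorname{Var}\big(\mathbb E_\mu[\partial_j\varphi\mid Z_j,Z_S]\,\big|\,Z_j\big).\tag{B1}$$

Give the coordinates independent uniform labels in $[0,1]$. Let $S_j$ contain those whose label exceeds that of $j$. For every ordering, the chain rule gives $\mathrm{TC}(\mu)=\sum_jI(Z_j;Z_{S_j})$. When $j$ has label $\tau$, each other coordinate is omitted from $S_j$ independently with probability $\tau$.

Apply Lemma B.1 conditionally on $Z_j$ in (B1), and average over the labels. This gives

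$$\mathrm{TC}(\mu)\le\frac c2\int_0^1\frac{1-\tau}{1-\theta\tau}\,d\tau\;\sum_j\mathbb E_\mu\operatorname{Var}(\partial_j\varphi\mid Z_j).$$

The integral equals $2(1-\theta)\Psi(\theta)$. By Lemmas A.1 and A.2, the sum is at most $\frac c{1-\theta}\mathbb E_\mu\|H\|_F^2$. Hence $\mathrm{TC}(\mu)\le c^2\Psi(\theta)\,\mathbb E_\mu\|H\|_F^2$. Averaging over cells proves the bound on $\mathcal T_r$. □

### B.3 Accumulated Refinement

*Proof of (2).* Let $\mu=P(\cdot\mid B_r)$ and $\nu=\bigotimes_j\mu_j$. Data processing and the chain rule give, for every $T$,

$$\mathrm{TC}(\mu)\ge\sum_{t=r}^T\mathbb E_\mu\,\mathrm{KL}\big(\mu(A_t\mid B_t)\,\|\,\nu(A_t\mid B_t)\big).$$

Each $\nu(A_t\mid B_t)$ is a product law. Among product laws in the second argument, KL is minimized by the product of the marginals. Average over $B_r$ and let $T\to\infty$. □

## C COMPARISON BOUNDS

Fix a cell of positive probability, and let $Z$ have the conditional law $\mu$ on it. Applying the chain rule twice gives

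$$\mathrm{TC}(\mu)=\sum_{k<j}I_{kj},\qquad I_{kj}=I(Z_k;Z_j\mid Z_{<k}).\tag{C1}$$

The bounds below are uniform over cells, so they also bound $\mathcal T_r$.

### C.1 Gaussian Comparison

*Proof of Theorems 1(b) and 2(a).* For Theorem 1(b), let each $\sigma_j$ be Lebesgue measure. For Theorem 2(a), set $v=h^2/4$. In both cases restrict $\sigma_j$ to the corresponding side of the cell, and put $R=v\mathsf M$.

Every one-dimensional law used below satisfies

$$\operatorname{Var}g\le v\operatorname{Lip}(g)^2.\tag{C2}$$

For $v=h^2/4$, this holds for every law on an interval of length $h$. In the other case it follows from Lemma A.1, because the bound $G$ is preserved when we fix coordinates, integrate them out, or take convex combinations of potentials.

*Two coordinates.* Let $(X,Y)$ have potential $\psi$ with $v|\partial_1\partial_2\psi|\le\gamma$. Write $p_y\propto e^{\psi(\cdot,y)}\sigma_1$ and $\bar y=\mathbb EY$. The function $g=\psi(\cdot,y)-\psi(\cdot,\bar y)$ has Lipschitz constant at most $\gamma|y-\bar y|/v$. With $p^s\propto e^{sg}p_{\bar y}$, (C2) gives

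$$\mathrm{KL}(p_y\|p_{\bar y})=\int_0^1s\operatorname{Var}_{p^s}(g)\,ds\le\frac{\gamma^2(y-\bar y)^2}{2v}.$$

Since $\operatorname{Var}Y\le v$,

$$I(X;Y)\le\mathbb E\,\mathrm{KL}(p_Y\|p_{\bar y})\le\gamma^2/2.\tag{C3}$$

*Eliminating coordinates.* If $\tilde\psi=\log\int e^\psi\,d\sigma_a$, then

$$\partial_j\partial_k\tilde\psi=\mathbb E_a\partial_j\partial_k\psi+\operatorname{Cov}_a(\partial_j\psi,\partial_k\psi).$$

By (C2), off-diagonal bounds $v|\partial_j\partial_k\psi|\le N_{jk}$ imply

$$v|\partial_j\partial_k\tilde\psi|\le N_{jk}+N_{ja}N_{ak}.\tag{C4}$$

Weight a walk on $\{1,\dots,D\}$ by the product of the entries of $R$ along its edges. For distinct $j,k\notin U$, let $R^U_{jk}$ be the total weight of walks from $j$ to $k$ whose interior vertices lie in $U$. It is finite because $\|R\|_{\rm op}<1$. For $a\notin U\cup\{j,k\}$, counting the walks that visit $a$ at most once gives

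$$R^U_{jk}+R^U_{ja}R^U_{ak}\le R^{U\cup\{a\}}_{jk}.$$

By (C4) and induction, integrating out $U$ leaves mixed derivatives bounded by $R^U_{jk}/v$. Now fix $Z_{<k}$ and integrate out $U=\{k+1,\dots,D\}\setminus\{j\}$. Then (C3) gives $I_{kj}\le\frac12(R^U_{kj})^2$.

*Counting closed walks.* A term of $(R^U_{kj})^2$ is a walk from $k$ to $j$ followed by a walk back. It is determined by the resulting closed walk and the position of $j$ in it. A closed walk of length $\ell$ has at most $\ell-1$ such positions.

Among the $\ell$ cyclic positions of this closed walk, the starting position is the only one carrying the smallest vertex. By rotation invariance, closed walks with this property have total weight at most $\operatorname{tr}R^\ell/\ell$. Thus (C1) gives

$$\mathrm{TC}(\mu)\le\frac12\sum_{\ell\ge2}\frac{\ell-1}\ell\operatorname{tr}R^\ell=\Gamma(R).$$

Finally, $\operatorname{tr}R^\ell\le\|R\|_{\rm op}^{\ell-2}\|R\|_F^2$, which completes (6) and (7). □

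### C.2 Signed Interactions

*Proof of Theorem 2(b).* Let $\nu=\bigotimes_j\mu_j$. The function $\log(d\mu/d\nu)$ is $\varphi$ plus a sum of bounded one-coordinate functions. Hence $\mathrm{TC}(\mu)$ is finite, and

$$\mathrm{TC}(\mu)\le\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=\mathbb E_\mu\varphi-\mathbb E_\nu\varphi.\tag{C5}$$

For a tuple $m=(m_j)$ of measures on the closed sides of the cell, define the multilinear form $\Phi(m)=\int\varphi\,d\bigotimes_jm_j$. Suppose that $m$ and $m+\delta$ are tuples of probability measures. Put $d_j=\sup_E|\delta_j(E)|$ and $a_j(y)=\delta_j((y,\infty))$. Then $|a_j|\le d_j$, and $\int g\,d\delta_j=\int g'a_j\,dy$ for $g\in C^1$.

Let $X\sim\bigotimes_j(m_j+s\delta_j)$, and let $Y$ be independent and uniform on the cell. For $0\le s\le1$,

$$\frac{d^2}{ds^2}\Phi(m+s\delta)=h^2\,\mathbb E\sum_{j\ne k}H^*_{jk}(X,Y)\,a_j(Y_j)a_k(Y_k)\le h^2\lambda_*\sum_jd_j^2.\tag{C6}$$

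Let $m^k_j=\mathrm{Law}(Z_j\mid Z_{\le k})$. The right side of (C5) equals $\mathbb E\Phi(m^D)-\Phi(m^0)$. We bound its increment at step $k$.

Let $n^x$ be $m^{k-1}$ with its $k$-th entry replaced by the point mass at $x$. Then $m^k=n^{Z_k}+\delta$, where $\delta_j=m^k_j-m^{k-1}_j$ for $j>k$ and $\delta_j=0$ otherwise. Multilinearity, the tower property and Pinsker's inequality give, respectively,

$$\mathbb E\Phi(n^{Z_k})=\mathbb E\Phi(m^{k-1}),\qquad\mathbb E[\delta_j\mid Z_{<k}]=0,\qquad\mathbb Ed_j^2\le I_{kj}/2\quad(j>k).$$

For $j>k$, let $\ell_j(x)$ be the value of $\Phi$ at $n^x$ with its $j$-th entry replaced by $\delta_j$. Then $|\ell_j'|\le h\mathsf M_{jk}d_j$. At the midpoint $x_0$ of the $k$-th side, $\mathbb E\ell_j(x_0)=0$. Therefore $\mathbb E\ell_j(Z_k)\le\frac{h^2}2\mathsf M_{jk}\sqrt{I_{kj}/2}$.

Taylor's formula at $n^{Z_k}$, with (C6), now gives

$$\mathbb E\Phi(m^k)-\mathbb E\Phi(m^{k-1})\le\sum_{j>k}\Big(\frac{h^2}2\mathsf M_{jk}\sqrt{I_{kj}/2}+\frac{h^2\lambda_*}4I_{kj}\Big).$$

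Sum over $k$ and use (C1), (C5) and Cauchy–Schwarz. The result is

$$\mathrm{TC}(\mu)\le\frac{h^2}4\|\mathsf M\|_F\sqrt{\mathrm{TC}(\mu)}+\frac{h^2\lambda_*}4\mathrm{TC}(\mu),$$

which rearranges to (8). □

## D LOWER BOUNDS

The upper bounds in Theorem 3 follow from Theorems 1 and 2 and the monotonicity of $\Psi$. One family of densities gives all the lower bounds.

### D.1 Construction

Translate the cube to $[-\frac12,\frac12]^D$. Let $\rho$ be a smooth, positive, even density on $[-\frac12,\frac12]$ with $\|(\log\rho)'\|_\infty<G$. Let $\xi$ be smooth, odd, nondecreasing and nonconstant. Require both functions to be constant near the endpoints, and write $s^2=\mathbb E_\rho\xi^2$. We use two normalizations.

- **Type I:** $\mathbb E_\rho\xi'^2\le1$. By (A3), $s^2$ can approach $c$. To see this, let $\rho$ approach the density proportional to $e^{G|x|}$ uniformly, and let $\xi$ approach a multiple of the odd extension of $w_{1/c}$ in $H^1$.
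- **Type II:** $\|\xi'\|_\infty\le1$. Here $s^2$ can approach $v$, using the same $\rho$ and letting $\xi(x)\to x$ uniformly.

Fix $0<b<\beta$ and $1<\gamma<\beta/b$. Choose a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals one near $[0,1]$ and vanishes on $[\gamma,\infty)$. For $1\le L\le\sqrt D$, put

$$S=\frac1{\sqrt D}\sum_j\xi(z_j),\qquad W=\frac1D\sum_j\xi'(z_j)^2,\qquad F_L(x)=bL^2\big(1-\cos(x/L)\big),$$

and define

$$P(dz)\propto e^{F_L(S)\chi(W)}\prod_j\rho(z_j)\,dz.\tag{D1}$$

Let $\eta=L/\sqrt D$. We have $|F_L|\le2bL^2$, $|F_L'|\le bL$ and $|F_L''|\le b$. Hence, with constants depending only on $b,\xi,\chi$,

$$\partial_j\varphi=(\log\rho)'(z_j)+O(\eta),\qquad H_{jk}=\frac{F_L''(S)\chi(W)\xi'(z_j)\xi'(z_k)+O(\eta)}D\quad(j\ne k).$$

In particular, $\|H\|_F\le b\chi(W)W+O(\eta)\le b\gamma+O(\eta)$. For small $\eta$, the gradient constraint holds and $\sup_z\|H\|_F\le\beta$. This gives $\lambda\le\beta$ and $\Omega_{\rm off}\le\beta^2$. For Type II we also have $\kappa\le\|\mathsf M\|_F\le\beta$.

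### D.2 Below the Threshold

*Proof of Theorem 3(a) and (b).* Assume $bs^2<1$. Fix $K$ and $L$, and let $D\to\infty$.

We first compare the marginal density $P_j$ with $\rho$. Expand the bounded weight $e^{F_L(S)\chi(W)}$ in the contributions of $z_j$ to $S$ and $W$, and integrate over the other coordinates. The term of order $D^{-1/2}$ vanishes under the symmetry $z\mapsto-z$. Thus $P_j/\rho=1+O(1/D)$ uniformly, and $\sum_j\mathrm{KL}(P_j\|\rho)=O(1/D)$. It follows that

$$\Delta_1=\mathrm{KL}\big(\mathrm{Law}_P(A_1)\,\|\,\mathrm{Law}_{\rho^{\otimes D}}(A_1)\big)-o(1).\tag{D2}$$

Let $\xi_K$ be the conditional expectation of $\xi$ under $\rho$ given the first digit. Put $s_K^2=\mathbb E_\rho\xi_K^2$ and $S_K=D^{-1/2}\sum_j\xi_K(z_j)$. Under $\rho^{\otimes D}$, we have $\chi(W)\to1$ in probability, and $(S_K,S)$ converges in law to $(N_1,N_1+N_2)$. Here $N_1,N_2$ are independent centered Gaussians with variances $s_K^2$ and $s^2-s_K^2$.

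Under $P$, the law of $S_K$ therefore converges to that of $N_1$ after reweighting by $e^{F_L(N_1+N_2)}$. Now let $L\to\infty$. We have $0\le F_L(x)\le bx^2/2$ and $F_L(x)\to bx^2/2$. By dominated convergence, the reweighted law tends to a centered Gaussian with variance

$$s_K^2(1+a),\qquad a=\frac{bs_K^2}{1-bs^2}.$$

The statistic $S_K$ is a function of $A_1$. Data processing in (D2) and joint lower semicontinuity of KL give

$$\liminf_{L\to\infty}\liminf_{D\to\infty}\Delta_1\ge\tfrac12\big(a-\log(1+a)\big).\tag{D3}$$

As $K\to\infty$, we have $s_K\to s$, and the right side tends to $(bs^2)^2\Psi(bs^2)$. The denominators in Theorem 3(a) are at most $\beta^2$. Let $bs^2\uparrow\min\{c\beta,1\}$ for Type I and $bs^2\uparrow\min\{v\beta,1\}$ for Type II. This proves (a).

For (b), keep $K$ fixed and use Type II. With no gradient constraint, $\rho$ may concentrate at $\pm\frac12$ while $\xi(x)\to x$. Then both $s^2$ and $s_K^2$ tend to $1/4$. Apply (D3) with $b<\min\{\beta,4\}$, and let $b$ increase to that minimum. □

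### D.3 Above the Threshold

*Proof of Theorem 3(c).* Use Type I if $c\beta>1$ and Type II if $v\beta>1$, with parameters chosen so that $bs^2>1$. Take $L=\eta\sqrt D$ for a small fixed $\eta$. The weight in (D1) is $e^{DV(\hat p)}$, where $\hat p$ is the empirical measure of the coordinates and

$$V(p)=b\eta^2\big(1-\cos(\mathbb E_p\xi/\eta)\big)\,\chi(\mathbb E_p\xi'^2).$$

This functional is bounded and weakly continuous. By Sanov's theorem and Varadhan's lemma (Dembo & Zeitouni, 1998), the minimizers of $\mathrm{KL}(p\|\rho)-V(p)$ form a nonempty compact set $\mathcal M$. Under $P$, the measure $\hat p$ lies in any given neighborhood of $\mathcal M$ with probability tending to one.

For $p\propto\rho e^{\alpha\xi}$, the objective is $\frac12\alpha^2s^2(1-bs^2)+o(\alpha^2)$ as $\alpha\to0$. Its minimum is therefore negative. By convexity of KL, each minimizer also minimizes KL minus the linearization of $V$ at that minimizer. It thus has the form

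$$p\propto\rho\,e^{\alpha\xi+\alpha'\xi'^2}.$$

Here $\alpha\ne0$, since otherwise $p$ would be even, $V(p)$ would vanish, and the objective would be nonnegative.

Let $d(p)$ be the mass of the last digit interval minus that of the first. On $\mathcal M$, it has the sign of $\alpha$ and so never vanishes. It is weakly continuous at every point of $\mathcal M$, because these measures have densities. By compactness, there is $\delta>0$ such that the event $E=\{|d(\hat p)|>\delta\}$ satisfies $P(E)\to1$.

The marginals of $P$ are even. Under their product, Hoeffding's inequality bounds the probability of $E$ by $2e^{-D\delta^2/2}$. Since $E$ depends only on $A_1$, data processing gives

$$\Delta_1\ge P(E)\,D\delta^2/2-2\log2.$$

This is at least $D\delta^2/4$ for large $D$. □

### D.4 Other Levels

The density (D1) is constant in $z_j$ near the $j$-faces. Compose it, in each coordinate, with the triangle wave of slope $\pm1/h$ that maps every subdivision interval of length $h=h_r$ onto $[-\frac12,\frac12]$. The result is a smooth density whose error $\Delta_r$ equals the original $\Delta_1$.

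Reflections conjugate $H$ by diagonal sign matrices, so the parameters become $G/h$, $\lambda/h^2$, $\mathsf M/h^2$ and $\Omega_{\rm off}/h^4$. Moreover, $c(G/h,h)=h^2c(G,1)$, and the same holds for $v$. The bounds (5)–(8) and their thresholds are unchanged by this transformation.

## E LIMITATIONS AND FUTURE WORK

When $K$ and $G$ are both fixed, our thresholds are exact, but smaller constants depending on $K$ may exist. We do not claim that the constant in (5) is optimal when $v\kappa<c\lambda$. In (8), only the threshold is shown to be optimal. Theorem 2 requires a product reference measure, so it covers products of Cantor sets but not the Sierpinski triangle. Finally, these results concern factorization error and do not bound the error of learning the marginals.
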